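# How Much Can Gradual Abatement Gain over a Constant Emission Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albrecher and Muler determined the optimal way to spend a Brownian carbon budget when the emission rate may only go down. We ask how much such a schedule can gain over the best rate that is fixed at the start. If the budget is a Lévy process without downward jumps and all rates up to a ceiling are available, a constant rate earns at least the fraction $1-1/e$ of the optimal value. For an arbitrary compact set of rates the fraction is $1/2$, provided that the downward jumps do not exceed the initial budget or have a log-convex tail. Both constants are best possible already for Brownian budgets. For every Lévy budget and every compact set of rates we obtain the fraction $1/160$, which we do not claim to be sharp. Examples show that downward jumps can destroy the constant $1-1/e$, and that no universal fraction exists if the competing strategy may also raise its rate.

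## 1. Introduction

An entity with a limited and uncertain carbon budget has to weigh the profit from emitting now against the benefit of making the budget last. Albrecher and Zhu [4] treated this as a stochastic control problem. Albrecher and Muler [3] added the requirement that the emission rate never increases. For a Brownian budget and finitely many rates, they showed that the rate should be lowered whenever the budget falls to certain thresholds, and they reached a continuum of rates as a limit. In one numerical example, a linear reduction plan earns about 30% less than their schedule. They also proposed studying budgets with jumps, downward for new regulation and upward for new technology.

An optimal schedule requires permanent monitoring and repeated adjustment, so it is natural to ask how large its advantage can ever be. The related dividend literature does not answer this. Albrecher et al. [1, 2] characterize optimal strategies under the opposite ratcheting constraint. Eisenberg and Krühner [8] bound the loss from a constant payout rate in a Brownian model with exponential utility, but their bounds depend on the parameters. With jumps, even the unconstrained problem need not have a threshold solution, see Kyprianou et al. [12, Remark 9].

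In this paper we compare the optimal value $V$ with the value $B$ of the best *constant* rate. The budget is a Lévy process whose upward jumps are unrestricted. We prove the following.

1. If all rates in $[0,\bar c]$ are available and there are no downward jumps, then $B\ge(1-1/e)V$. With downward jumps of size at most $L\le x$, where $x$ is the initial budget, the fraction is $1-(1+L/x)^{-x/L}$ (Theorem 3.3).
2. For any compact set of rates, $B\ge V/2$ if the downward jumps are at most $x$ or have a log-convex tail (Theorems 3.3 and 5.2).
3. For any compact set of rates and any Lévy process, $B\ge V/160$ (Theorem 5.4).

The constants $1-1/e$ and $1/2$ are sharp in the model of [3]. In that model, with a continuum of rates, the largest possible gain from gradual abatement is therefore $1/(e-1)\approx58\%$. We know of no earlier parameter-free comparison of $V$ and $B$.

The proofs do not identify an optimal strategy. They use supersolutions, one for each rate, that increase with the rate. The bound in Section 3 is in the spirit of the relaxations that impose a capacity constraint only in expectation, used by Gallego and van Ryzin [9] for fixed prices and by Dean et al. [6] for the stochastic knapsack. In those problems the capacity only decreases. Here it also recovers, and the monotonicity of the rate is what keeps the gain bounded. For unbounded jumps we need to control how a Wiener–Hopf factor depends on the drift.

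Section 2 sets up the model and a verification lemma. Section 3 treats bounded downward jumps, and Section 4 gives the extremal examples. Section 5 deals with unbounded jumps. Section 6 revisits a numerical example of [3] and Section 7 concludes. Two longer proofs are in the appendix.

## 2. Model and basic results

Let $Z$ be a real Lévy process with $Z_0=0$, Gaussian coefficient $\sigma\ge0$ and Lévy measure $\nu$. The uncontrolled budget is $x+Z_t$ with $x>0$. Fix $q>0$, $\Lambda\ge0$ and a nonempty compact set of rates $S\subset[0,\infty)$ with maximum $\bar c$.

A strategy is an adapted, right-continuous, non-increasing process $C$ with values in $S$. Its value is
$$J(x;C)=\mathbb E\int_0^{\tau}e^{-qt}(C_t+\Lambda)\,dt,\qquad \tau=\inf\Big\{t\ge0:\ x+Z_t-\int_0^tC_s\,ds<0\Big\}.$$
Let $V(x)=\sup_CJ(x;C)$. If $Z$ is a Brownian motion with drift $\mu$ and volatility $\sigma>0$, this is the function $V^S(x,\bar c)$ of [3].

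For a constant rate $c$ and an initial budget $y\ge0$, write $Y_t=y+Z_t-ct$ and let $\tau$ be its depletion time. Put
$$T_c(y)=\mathbb E\int_0^\tau e^{-qt}dt,\qquad W^c(y)=(c+\Lambda)T_c(y),\qquad B(x)=\sup_{c\in S}W^c(x).$$
Clearly $B\le V$. If $e_q$ is an independent exponential time with rate $q$, then
$$qT_c(y)=\mathbb P(M_c\le y),\qquad\text{where } M_c=\sup_{t\le e_q}(ct-Z_t).\tag{2.1}$$
We set $T_c=0$ on $(-\infty,0)$. The function $T_c$ is non-decreasing and right-continuous. The strong Markov property at the first passage below $y'$ gives
$$T_c(y+y')\le T_c(y)+T_c(y'),\qquad y,y'\ge0.\tag{2.2}$$

**Definition 2.1.** A Borel function $h:[0,\infty)\to[0,\infty)$ *supports* the number $r\ge0$ at rate $c$ if, for all $y\ge0$ and $t>0$,
$$\mathbb E\Big[r\int_0^{t\wedge\tau}e^{-qs}ds+e^{-qt}h(Y_t)\mathbf 1_{\{t<\tau\}}\Big]\le h(y).\tag{2.3}$$

We use three properties of this notion.

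- **(P1)** Inequality (2.3) is preserved under non-negative linear combinations and mixtures of pairs $(h,r)$, and under lowering $r$.
- **(P2)** At rate $c$, the constant $1$ supports $q$, and $T_c(\cdot+a)$ supports $1$ for each $a\ge0$. For $a=0$ this is the Markov property. For $a>0$, apply it at $y+a$ and note that an earlier depletion time lowers the left side of (2.3).
- **(P3)** A non-decreasing function that supports $r$ at rate $c$ does so at every higher rate, since a higher rate lowers $Y$ and $\tau$.

**Lemma 2.1.** Let $h_c(y)$ be a Borel function of $(c,y)\in S\times[0,\infty)$ that is non-decreasing in $c$. If $h_c$ supports $c+\Lambda$ at rate $c$ for every $c\in S$, then
$$V(x)\le\liminf_{y\downarrow x}h_{\bar c}(y).$$

*Proof.* Given a strategy $C$ and $\delta>0$, let $\tilde C_t=C_{\delta\lfloor t/\delta\rfloor}$. Since $C$ is non-increasing, $\tilde C\ge C$ and $\int_0^\infty(\tilde C_t-C_t)\,dt\le\delta\bar c$. Run $\tilde C$ from the budget $x+\delta\bar c$, and denote the controlled budget by $\tilde X$ and its depletion time by $\tilde\tau$. Then $\tilde\tau\ge\tau$, so $J(x;C)\le J(x+\delta\bar c;\tilde C)$.

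By (2.3), the independence of increments and $h_{C_{(k+1)\delta}}\le h_{C_{k\delta}}$, the sequence
$$\int_0^{k\delta\wedge\tilde\tau}e^{-qs}(\tilde C_s+\Lambda)\,ds+e^{-qk\delta}h_{C_{k\delta}}(\tilde X_{k\delta})\mathbf 1_{\{k\delta<\tilde\tau\}},\qquad k\ge0,$$
is a non-negative supermartingale. Hence $J(x;C)\le h_{\bar c}(x+\delta\bar c)$ for every $\delta>0$. ∎

## 3. Budgets with bounded downward jumps

In this section the downward jumps of $Z$ have size at most $L\ge0$. Let $m(c)=\mathbb EM_c$. We begin with a bound of Lundberg type.

**Lemma 3.1.** The function $m$ is finite, continuous and convex. If $L>0$, then
$$\mathbb P(M_c>y)\le\Big(\frac{m(c)}{m(c)+L}\Big)^{y/L},\qquad y>0.\tag{3.1}$$

*Proof.* Fix $\varepsilon\in(0,y)$ and put $L'=L+\varepsilon$. Starting at time $0$, mark the successive times at which $ct-Z_t$ exceeds its value at the previous mark by more than $\varepsilon$. The number $N$ of such times before $e_q$ satisfies $\mathbb P(N\ge n)=p^n$ for some $p<1$. Given $N$, the increments $\eta_i$ between the marks are i.i.d. with values in $[\varepsilon,L']$. Their sum $\Sigma$ satisfies $\Sigma\le M_c\le\Sigma+\varepsilon$.

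It follows that $m=m(c)$ is finite and $p\,\mathbb E\eta_1\le(1-p)m$. Convexity and continuity hold because $M_c$ is a supremum of affine functions of $c$ with slopes in $[0,e_q]$.

For (3.1) we may assume $m>0$. Define $\theta$ by $e^{\theta L'}=1+L'/m$. By convexity, $e^{\theta\eta}\le1+\eta/m$ for $\eta\in[0,L']$, so $p\,\mathbb Ee^{\theta\eta_1}\le1$. Thus $e^{\theta(\eta_1+\dots+\eta_n)}\mathbf 1_{\{N\ge n\}}$ is a supermartingale. The maximal inequality gives $\mathbb P(M_c>y)\le e^{-\theta(y-\varepsilon)}$. Let $\varepsilon\downarrow0$. ∎

The supersolutions come from $H_c(y)=\mathbb E[M_c\wedge y]$, which increases with $c$, whereas $T_c$ decreases.

**Proposition 3.2.** Suppose that $\alpha,\beta\ge0$ satisfy
$$\frac{c+\Lambda}{q}\le\beta+\alpha\,(m(c)+L)\qquad\text{for all }c\in S.$$
Then $V(x)\le\beta+\alpha(x+L)$.

*Proof.* On $\{\tau>e_q\}$ we have $M_c\le y$. On $\{\tau<e_q\}$ we have $M_c=y-Y_\tau+M'$, where $M'$ has the law of $M_c$ and is independent of the past. Hence $\mathbb E(M_c-y)^+=\mathbb E[e^{-q\tau}(m(c)-Y_\tau)]$, with the integrand read as $0$ if $\tau=\infty$. Since $1-\mathbb Ee^{-q\tau}=qT_c(y)$, we get
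$$H_c(y)=q\,m(c)\,T_c(y)+\mathbb E[e^{-q\tau}Y_\tau].\tag{3.2}$$
Adding $L$ gives
$$L+H_c(y)=q\,(m(c)+L)\,T_c(y)+\mathbb E[e^{-q\tau}(L+Y_\tau)].$$
As $L+Y_\tau\ge0$, the Markov property shows that the last term supports $0$ at rate $c$. By (P1) and (P2), $h_c=\beta+\alpha(L+H_c)$ supports $c+\Lambda$ at rate $c$. It is non-decreasing in $c$, and $H_c(y)\le y$. Lemma 2.1 gives the result. ∎

Put $\gamma(s)=1-(1+s)^{-1/s}$ for $s>0$ and $\gamma(0)=1-1/e$.

**Theorem 3.3.** Suppose that the downward jumps of $Z$ have size at most $L$, where $0\le L\le x$.

(a) Let $S=[0,\bar c]$, and let $c^\circ$ attain the maximum in
$$\overline V=\max_{0\le c\le\bar c}\ \frac{c+\Lambda}{q}\cdot\frac{x+L}{\max\{x,m(c)\}+L}.$$
Then
$$\gamma(L/x)\,\overline V\le W^{c^\circ}(x)\le V(x)\le\overline V.$$
In particular, $B(x)\ge(1-1/e)V(x)$ if there are no downward jumps.

(b) For every compact $S$, we have $B(x)\ge V(x)/2$.

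*Proof.* (a) Consider the planar sets
$$\mathcal K=\{(u,v):\ u\ge m(c)+L\text{ and }v\le(c+\Lambda)/q\text{ for some }c\in S\},$$
$$\mathcal K'=\{(u,v):\ v>\overline V\max\{1,u/(x+L)\}\}.$$
Both are convex, and they are disjoint by the definition of $\overline V$. Since $\mathcal K'$ projects onto the whole $u$-axis, a separating line has the form $v=\beta+\alpha u$. It lies above $\mathcal K$ and satisfies
$$\beta+\alpha u\le\overline V\max\{1,u/(x+L)\}\qquad\text{for all }u\in\mathbb R.$$
Letting $u\to\pm\infty$ gives $0\le\alpha\le\overline V/(x+L)$. Taking $u=x+L$ shows that we may raise $\beta$ to $\overline V-\alpha(x+L)\ge0$. Proposition 3.2 now yields $V(x)\le\overline V$.

For the lower bound, first let $L>0$. The function $f(p)=1-(1-p)^{x/L}$ is concave and increasing on $[0,1]$, with $f(0)=0$. Hence $f(p)\ge f(p_0)\min\{1,p/p_0\}$ for $p_0=L/(x+L)$. By (3.1),
$$\mathbb P(M_c\le x)\ge f\Big(\frac L{m(c)+L}\Big)\ge\gamma(L/x)\,\frac{x+L}{\max\{x,m(c)\}+L}.$$
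Without downward jumps this holds for every $L\in(0,x]$, and we let $L\downarrow0$. It remains to take $c=c^\circ$ and use (2.1).

(b) We may take $L=x$. Then (3.1) gives $\mathbb P(M_c\le x)\ge x/(m(c)+x)$. So Proposition 3.2 applies with $\alpha=B(x)/x$ and $\beta=0$. ∎

**Remark 3.1.** In the Brownian model, $M_c$ is exponential with the rate $k>0$ that solves $\sigma^2k^2/2+(c-\mu)k=q$. Thus $(c+\Lambda)/m(c)=q+(\mu+\Lambda)k-\sigma^2k^2/2$. If $\mu+\Lambda\le0$, it follows that $c^\circ=\bar c$. Otherwise $c^\circ$ is the point of $[0,\bar c]$ closest to
$$\max\Big\{\mu+qx-\frac{\sigma^2}{2x},\ \frac{\mu^2+2q\sigma^2-\Lambda^2}{2(\mu+\Lambda)}\Big\}.$$
The second entry is the critical rate of [3, Proposition 3.4], below which no further reduction takes place. ◇

## 4. Sharpness of the constants

**Proposition 4.1.** Over all parameters of the Brownian model, the infimum of $B(x)/V(x)$ is $1-1/e$ for $S=[0,\bar c]$, and it is $1/2$ for $S=\{0,\bar c\}$.

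*Proof.* Theorem 3.3 gives the lower bounds. For the converse take $\mu=0$ and $q=x=1$. Emit at rate $\bar c$ until a fixed time $t_0<1/\bar c$, and then stop. As $\sigma\downarrow0$ the depletion time tends to infinity, so the value tends to $\bar c(1-e^{-t_0})+\Lambda$. This is arbitrarily close to $1+\Lambda$ if $\bar c$ is large and $t_0$ is close to $1/\bar c$.

With $k$ as in Remark 3.1 we have $ck\le1$. Therefore
$$W^c(1)=(c+\Lambda)(1-e^{-k})\le\frac{1+\Lambda k}{g(k)},\qquad g(k)=\frac{k}{1-e^{-k}}=\frac k2+\frac k2\coth\frac k2.$$
The function $g$ is convex, and its tangent at $k=1$ gives
$$g(k)\ge\frac e{(e-1)^2}\big(1+(e-2)k\big).$$
For $\Lambda=e-2$ we obtain $B(1)\le(e-1)^2/e=(1-1/e)(1+\Lambda)$.

For $S=\{0,\bar c\}$ take $\Lambda=1$. Then $W^0(1)\le1$ and $W^{\bar c}(1)\le(\bar c+1)k\le1+1/\bar c$, while the strategy above earns almost $2$. ∎

Downward jumps do lower the constant for a continuum of rates. The next result is proved in the appendix.

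**Proposition 4.2.** For every $\varepsilon>0$ there is a model with $S=[0,\bar c]$ and downward jumps of size $L=x$ in which $B(x)\le(4/7+\varepsilon)V(x)$.

The best constant for $L=x$ and $S=[0,\bar c]$ thus lies in $[1/2,4/7]$, strictly below $1-1/e$.

**Remark 4.1.** No universal bound holds if the competing strategy may raise its rate. Let $Z_t=KN_t-t$, where $N$ is a Poisson process of rate $1$ and $K>1$. Take $q=x=\Lambda=1$ and $S=[0,K-1]$. At rate $c$ the budget is depleted at time $1/(1+c)$ unless a jump comes first. Hence $T_c(1)\le2/(1+c)$ and $B(1)\le2$.

Now wait for the first jump and, if it comes before time $1$, emit at rate $K-1$ for one unit of time. This earns at least $K(1-e^{-1})\int_0^1e^{-2t}dt>K/4$. ◇

## 5. Budgets with unbounded downward jumps

For unbounded jumps we use normalized shifts of $T_c$ as supersolutions, so we need to know how they vary with $c$. Let
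$$U_c(dw)=\int_0^\infty e^{-qt}\,\mathbb P(ct-Z_t\in dw)\,dt.$$
This measure has no atoms unless $ct-Z_t$ is compound Poisson or zero [5, Proposition I.15]. That happens for at most one value of $c$, which we call exceptional.

We use the Wiener–Hopf factorization [11, Chapter 6] in the following form. The measure $qU_c$ is the law of $M_c-M_c'$ for some $M_c'\ge0$ independent of $M_c$, and
$$\mathbb Ee^{-sM_c}=\exp\Big(-\int_0^\infty\frac{e^{-qt}}t\,\mathbb E\big[1-e^{-s(ct-Z_t)^+}\big]dt\Big),\qquad s\ge0.\tag{5.1}$$

Let $\xi$ be exponential with density $p(s)=\theta e^{-\theta s}\mathbf 1_{\{s\ge0\}}$, and put $\varphi(s)=\min\{1,e^{-\theta s}\}$. Define the smoothed function
$$F_c(y)=\mathbb E\,T_c(y+\xi)=q^{-1}\,\mathbb E\,\varphi(M_c-y),\qquad y\in\mathbb R.$$

**Lemma 5.1.** The map $c\mapsto F_c(y)$ is Lipschitz, with right derivative
$$\partial_cF_c(y)=-\frac1q\,\mathbb E\int_{[0,\infty)}p(M_c+w-y)\,U_c(dw).\tag{5.2}$$

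*Proof.* Let $(t_i,z_i)$ be the points of a Poisson random measure with intensity $t^{-1}e^{-qt}dt\,\mathbb P(Z_t\in dz)$. These points describe the faces of the convex minorant in Pitman and Uribe Bravo [14]. By (5.1), $\tilde M_c=\sum_i(ct_i-z_i)^+$ has the law of $M_c$.

As a function of $c$, the sum $\tilde M_c$ is non-decreasing and has Lipschitz constant $\sum_it_i$, whose mean is $1/q$. This gives the Lipschitz property. Dominated convergence gives
$$q\,\partial_cF_c(y)=-\mathbb E\sum_it_i\mathbf 1_{\{ct_i\ge z_i\}}\,p(\tilde M_c-y).$$
The Mecke formula turns this into (5.2). ∎

The next theorem covers, among others, exponential, Pareto and stable downward jumps.

**Theorem 5.2.** If $z\mapsto\nu((-\infty,-z))$ is log-convex on $(0,\infty)$, then $B(x)\ge V(x)/2$ for every compact $S$.

*Proof.* Let $c$ be non-exceptional. Up to a constant factor, $T_c$ is the renewal function of the ascending ladder height subordinator of $ct-Z_t$ killed at rate $q$. By Vigon's formula [16], in the space-time form of [7, Corollary 6], the Lévy tail of this subordinator is
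$$z\mapsto\int_{[0,\infty)}\nu((-\infty,-z-u))\,\hat U(du)$$
for a positive measure $\hat U$. It is therefore log-convex. A possibly killed subordinator with log-convex Lévy tail has a non-increasing renewal density on $(0,\infty)$ [13, Theorem 2.1]. So $T_c$ is concave on $[0,\infty)$.

This has two consequences. First, $F_c$ is log-concave on $\mathbb R$, being a convolution of log-concave functions. Second, $qU_c((w,\infty))=1-q\,\mathbb E\,T_c(w+M_c')$ is convex in $w\ge0$. Hence on $[0,\infty)$ the measure $U_c$ has a density of the form $\varrho((w,\infty))$, for a positive measure $\varrho$.

Since $qF_c'(y)=\mathbb E\,p(M_c-y)$ for almost every $y$, formula (5.2) becomes
$$-\partial_c\log F_c(y)=\int_{(0,\infty)}\Big(1-\frac{F_c(y-a)}{F_c(y)}\Big)\varrho(da).$$
By log-concavity, the right side is non-increasing in $y$. Integrating in $c$ shows that $F_c(x+y)/F_c(x)$ is non-decreasing in $c$ for each $y\ge0$. Letting $\theta\to\infty$, the same holds for
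$$h_c(y)=B(x)\,\frac{T_c(x+y)}{T_c(x)}.$$
For $c\in S$, this function supports $B(x)/T_c(x)\ge c+\Lambda$ at rate $c$ by (P2). Lemma 2.1 and (2.2) give $V(x)\le h_{\bar c}(x)\le2B(x)$. ∎

For general jumps $T_c$ need not be concave, and we estimate the defect in monotonicity instead. From now on $\theta=1$. Put
$$A_c(z)=\int_{[z,\infty)}e^{-(w-z)}\,U_c(dw).$$
The following lemma, proved in the appendix, bounds the total defect outside one interval of rates.

**Lemma 5.3.** For every Lévy process $Z$ and every $q>0$ there are $b\in\mathbb R$ and a Borel function $\Delta:\mathbb R\to[0,\infty]$ such that:

(i) $A_c(z)\le A_c(0)+\Delta(c)$ for all $z\ge0$ and all non-exceptional $c$;

(ii) $\int_{b-2a}^{b-a}\Delta(c)\,dc+\int_b^\infty\Delta(c)\,dc\le37.5$ for every $a>0$.

**Theorem 5.4.** For every Lévy process $Z$ and every compact $S$, we have $B(x)\ge V(x)/160$.

*Proof.* Multiplying $Z$, $x$, $S$ and $\Lambda$ by a common factor, we may assume $x=\log2$. Write $B=B(x)$ and $G_c(y)=F_c(y)/F_c(0)$. Since $\varphi(M_c-y)\le e^ye^{-M_c}$, we have $G_c(y)\le e^y$. By (2.2),
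$$F_c(0)\le T_c(x)\,\mathbb E\lceil\xi/x\rceil=2T_c(x).$$
For $c\in S$, properties (P1) and (P2) therefore show that $2BG_c$ supports $B/T_c(x)\ge c+\Lambda$ at rate $c$.

The integral in (5.2) equals $\varphi(M_c-y)A_c(0)$ if $M_c\ge y$, and it equals $A_c(y-M_c)$ otherwise. Hence $\partial_c\log F_c(0)=-A_c(0)$, and Lemma 5.3(i) gives
$$\partial_cG_c(y)\ge-\Delta(c)\,G_c(y)\qquad\text{for }y\ge0\text{ and non-exceptional }c.\tag{5.3}$$

Let $I=[c_1,c_2]\subset[0,\bar c]$ be an interval on which $\Delta$ is integrable. Put $h^I_c=0$ for $c<c_1$, and
$$h^I_c=2B\Big(G_{c\wedge c_2}+\int_{c_1}^{c\wedge c_2}\Delta(u)\,G_u\,du\Big)\qquad\text{for }c\ge c_1.$$
By (5.3), this family is non-decreasing in $c$. By (P1) and (P3), at rate $c$ it supports $c+\Lambda$ if $c\in S\cap I$, and it supports $0$ in any case. Moreover,
$$h^I_{\bar c}(y)\le2Be^y\Big(1+\int_I\Delta(u)\,du\Big).$$

If $b\le0$, take $I=[0,\bar c]$. Lemmas 2.1 and 5.3 give $V(x)\le4B(1+37.5)=154B$.

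If $b>0$, put $a=(b+\Lambda)/2$ and cover $S$ by
$$I_-=[0,\bar c]\cap[b-2a,b-a],\qquad S_0=S\cap[b-a,b],\qquad I_+=[0,\bar c]\cap[b,\infty).$$
These sets cover $S$ because $b-2a=-\Lambda\le0$. Empty sets are omitted below.

On $S_0$ we have $a\le c+\Lambda\le2a$. With $c'=\min S_0$, the function $2W^{c'}$ therefore supports $c+\Lambda$ at every rate $c\in S_0$, by (P2) and (P3). Apply Lemma 2.1 to
$$h_c=h_c^{I_-}+2W^{c'}\mathbf 1_{\{c\ge c'\}}+h_c^{I_+}.$$
This gives $V(x)\le4B(2+37.5)+2B=160B$. ∎

## 6. Numerical illustration

Consider the example of [3, Section 7] with $\mu=0$, $\sigma=1$, $q=0.1$, $\Lambda=1.5$, $S=[0,2]$ and $x=5$. The values reported there are $9.81$ for the linear plan and $14.22$ for the optimum without any monotonicity constraint, which is an upper bound for $V(5)$.

Remark 3.1 gives $c^\circ=0.4$, with $W^{c^\circ}(5)=19(1-1/e)\approx12.01$. This rate is designed for the worst case and need not be the best constant one: here $W^0(5)=15(1-e^{-\sqrt5})\approx13.40$. Both rates beat the linear plan. In this example the optimal schedule gains at most about 6% over a constant rate, against the worst case of 58%.

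## 7. Conclusion

In the Brownian model of [3], the supremum of $V/B$ is $e/(e-1)$ for a continuum of rates and $2$ for general compact sets of rates. Upward jumps change neither number. Downward jumps can raise the first to at least $7/4$, but the ratio remains bounded over all Lévy processes.

We have not found the best constant in the general case. The factor $160$ results from crude estimates, and we know of no example with $V>2B$. It is also open whether $\gamma(L/x)$ is sharp for any $L>0$.

## 8. Appendix

*Proof of Proposition 4.2.* Let $Q_t=KN'_t-N_t$, where $N'$ and $N$ are independent Poisson processes with rates $1/K$ and $1$. The integer $K$ is chosen below. The walk $Q$ is centred and its only downward step is $-1$, so $\rho=\inf\{t:Q_t=-1\}$ is almost surely finite. Take $Z_t=Q_t-qt$ and $x=L=1$. We fix $\bar c$ and let $q\downarrow0$.

Put $\phi(c)=q\,m(c)$. Evaluating the supremum in (2.1) at $e_q$ gives $\phi(c)\ge c+q$. Doob's inequality gives $\phi(0)\le q+2\sqrt{q(K+1)}$. Choose
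$$\Lambda=\min_{0\le c\le\bar c}\big(\tfrac43\phi(c)-c\big),$$
and let $c_0$ be a minimizer. Then $c_0/3<\Lambda\le\frac43\phi(0)$, so $\Lambda\to0$ and $c_0\to0$. By (3.2),
$$W^c(y)=\frac{c+\Lambda}{\phi(c)}\Big(H_c(y)+\mathbb E\big[e^{-q\tau}|Y_\tau|\big]\Big).\tag{8.1}$$
The first factor is at most $4/3$, with equality at $c_0$. Also $0\le H_c(y)\le y$.

*Constant rates.* Let $y=1$. We have $\tau\le\rho$ and $|Y_\tau|\le\min\{1,(c+q)\rho\}$. Hence $W^c(1)\le\frac43+o(1)$, uniformly for $c\le\sqrt\Lambda$.

For $c>\sqrt\Lambda$, the first factor in (8.1) is at most $1+\sqrt\Lambda$. Put $k=1/(c+q)$. If no jump occurs before time $k$, then $Y_\tau=0$. If the first jump is downward and occurs at a time $t<k$, then $|Y_\tau|=t/k$. The first jump is upward with probability less than $1/K$, and $|Y_\tau|\le1$ always. Therefore
$$\mathbb E|Y_\tau|\le f(k)+\frac1K,\qquad f(k)=\frac1k\int_0^kte^{-t}dt.$$
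The function $f$ vanishes at $0$ and at $\infty$. At its maximum we have $e^k=1+k+k^2$, so $k\ne1$ and $f(k)=k/(1+k+k^2)<1/3$. Fix $K$ with $\max f+1/K\le1/3$. Then $\limsup_{q\downarrow0}B(1)\le4/3$.

*One reduction.* Fix $\delta\in(0,1)$. Emit at rate $\bar c$ until time $t_0=(1-\delta)/(\bar c+q)$, and at rate $c_0$ afterwards. With probability at least $e^{-2/\bar c}$ there is no jump before $t_0$, and the budget then equals $\delta$.

Starting from $y=\delta$ at rate $c_0$, we have $\tau=\rho$ and $|Y_\tau|\ge1-\delta$ on the event $\{(c_0+q)\rho<\delta\}$. The probability of this event tends to $1$. By (8.1), $\liminf_{q\downarrow0}W^{c_0}(\delta)\ge\frac43(1-\delta)$. Hence
$$\liminf_{q\downarrow0}V(1)\ge\tfrac73(1-\delta)e^{-2/\bar c}.$$
Taking $\delta$ small and $\bar c$ large completes the proof. ∎

*Proof of Lemma 5.3.* Write $\mathbb Ee^{-i\omega Z_t}=e^{-t(ib\omega+\Psi(\omega))}$, where
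$$\Psi(\omega)=\frac{\sigma^2\omega^2}2+\int\big(1-e^{-i\omega z}-i\omega z\mathbf 1_{\{|z|\le2\}}\big)\,\nu(dz).$$
This defines $b$. For $\omega>0$ put
$$\zeta_\omega=\frac{i\,(q+\Psi(\omega))}{\omega},\qquad s_\omega=\operatorname{Im}\zeta_\omega>0.$$
Then
$$\int e^{i\omega w}\,U_c(dw)=\frac{i}{\omega\,(c-b+\zeta_\omega)}.\tag{8.2}$$
We also write
$$\langle f\rangle=\frac2\pi\int_0^\infty\frac{f(\omega)}{1+\omega^2}\,d\omega,\qquad \eta=q+\frac{\sigma^2}2+\frac12\int(1-e^{-|z|})^2\,\nu(dz).$$
The numbers $b$ and $\eta$ are variants of the quantities of Pruitt [15]. Averages of this type of the logarithm of the exponent appear in Kwaśnicki et al. [10]. Define
$$\lambda(u)=\frac1u\mathbf 1_{\{u\ge24\eta\}},\qquad \Delta(b+u)=3\,\Big\langle\Big|\frac1{u+\zeta_\omega}-\lambda(u)\Big|\Big\rangle.$$

*Step 1: proof of (i).* Let $c=b+u$ be non-exceptional. We have $A_c(z)=\int_0^\infty e^{-\ell}\,U_c([z,z+\ell])\,d\ell$. The strong Markov property at the first entrance into $[z,z+\ell]$ gives
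$$U_c([z,z+\ell])\le\sup_{0\le v\le\ell}U_c([-v,\ell-v]).$$
As $U_c$ has no atoms, Lévy's inversion formula and (8.2) yield, as an improper integral,
$$U_c([-v,\ell-v])-U_c([0,\ell])=\frac1\pi\int_0^\infty\operatorname{Re}\frac{\kappa(\omega)}{u+\zeta_\omega}\,d\omega,\qquad \kappa(\omega)=\frac{(1-e^{-i\omega\ell})(e^{i\omega v}-1)}{\omega^2}.$$
From $\frac1\pi\int_0^\infty\omega^{-2}(1-\cos\omega r)\,d\omega=|r|/2$ we get $\frac1\pi\int_0^\infty\operatorname{Re}\kappa\,d\omega=-v\le0$. Since $\lambda(u)\ge0$ and $|\kappa|\le\min\{\ell^2,4/\omega^2\}$, the difference above is at most
$$\frac1\pi\int_0^\infty\min\Big\{\ell^2,\frac4{\omega^2}\Big\}\,\Big|\frac1{u+\zeta_\omega}-\lambda(u)\Big|\,d\omega.$$
Integrate against $e^{-\ell}d\ell$ and use $\min\{2,4/\omega^2\}\le6/(1+\omega^2)$. This proves (i).

*Step 2: estimates for $\zeta_\omega$.* The integrand in $\Psi$ has modulus at most
$$\tfrac12(1+\omega^2)\min\{|z|,2\}^2\le3(1+\omega^2)(1-e^{-|z|})^2.$$
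Hence
$$s_\omega\le|\zeta_\omega|\le D_\omega:=6\eta\,(\omega+1/\omega),\qquad 2D_\omega\ge24\eta.$$
The substitution $\omega=\tan t$ gives $\langle\log\omega\rangle=0$ and $\langle\log(\omega+1/\omega)\rangle=\log4$. Thus
$$\langle\log D_\omega\rangle=\log(24\eta).\tag{8.3}$$

Next, $\omega s_\omega/\eta=(q+\operatorname{Re}\Psi(\omega))/\eta$ is a mixture, with total weight one, of the functions
$$1,\qquad\omega^2,\qquad\frac{|1-e^{i\omega z}|^2}{(1-e^{-|z|})^2}\quad(z\ne0).$$
Each of them is at most $6(1+\omega^2)$, and its logarithm has average zero. For the third, this follows from the power series of $\log(1-re^{i\omega z})$ and $\langle\cos n\omega z\rangle=e^{-n|z|}$, on letting $r\uparrow1$. Jensen's inequality and Fubini's theorem now give
$$\langle\log s_\omega\rangle\ge\log\eta.\tag{8.4}$$

*Step 3: proof of (ii).* Fix $\omega$ and drop it from the notation. We integrate $|(u+\zeta)^{-1}-\lambda(u)|$ over $u\in[-2a,-a]\cup[0,\infty)$, in three ranges.

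- The range $|u|\le2D$ contributes at most
$$\int_{-2D}^{2D}\frac{du}{\sqrt{u^2+s^2}}+\int_{24\eta}^{2D}\frac{du}u\le2\log\frac{5D}s+\log\frac D{12\eta}.$$
- For $u>2D$ the integrand is at most $D/(u(u-D))$. This contributes at most $\log2$.
- For $u<-2D$ the integrand is at most $2/|u|$. Within $[-2a,-a]$ this contributes at most $2\log2$.

Average over $\omega$ and use (8.3) and (8.4). The sum in (ii) is then at most
$$3\,(2\log120+4\log2)<37.5.\qquad∎$$
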